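# Selective Reorthogonalization Can Destabilize the Gram-Schmidt QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination test of Daniel, Gragg, Kaufman and Stewart decides when a Gram-Schmidt step is to be repeated. With its parameters $(\omega,\theta)$ held fixed, the test is shown to make the classical and the modified process exponentially unstable on certain well-conditioned matrices, which both processes factor accurately with no reorthogonalization at all. For the usual parameters $(0,\sqrt2)$ the critical condition number is exactly $1+\sqrt2$. For $\theta=\sqrt2$, a first order error bound polynomial in the number $n$ of columns holds if and only if $1+\omega$ is at least of order $(n/\log n)^{1/2}$. If the columns to be reorthogonalized may be chosen arbitrarily, the worst exponential growth rate is of order $\exp(-\pi^2/(2\log\kappa))$ for condition numbers $\kappa$ near one. The results are proved for binary round-to-nearest arithmetic without underflow or overflow.

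**1. Introduction.** Reorthogonalizing every column doubles the cost of a Gram-Schmidt QR factorization, so it is common to reorthogonalize only where cancellation is detected. Daniel, Gragg, Kaufman and Stewart [3] accept a step which takes $v$ to $v'$, with coefficient vector $s$, when
$$\|v\|+\omega\|s\|<\theta\|v'\|,\tag{1.1}$$
and repeat it otherwise. Their rigorous analysis uses an $\omega$ which depends on the current loss of orthogonality. At the highest accuracy they consider, it is at least $n$. They also give evidence for the simpler choice $(\omega,\theta)=(0,\sqrt2)$, which became the standard one. ARPACK [11], for instance, uses $\omega=0$ and $1/\theta=0.717$.

Hoffmann [8] conjectured from experiments that $\omega=0$ keeps the loss of orthogonality within a modest multiple of $\theta$ times the unit roundoff $\delta$. The closest earlier work is that of Giraud and Langou [5], who gave numerical counterexamples and proposed a test based on $\|s\|_1$. Their matrices are ill conditioned, and (1.1) fails to repair a loss which would occur without it. For well-conditioned matrices the known results are reassuring. The modified process without reorthogonalization has a loss proportional to $\delta\operatorname{cond}(A)$ [2], and reorthogonalizing every column gives a loss proportional to $\delta$ [1], [6], in both cases with polynomial factors in the dimensions.

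We show that reorthogonalizing *some* columns can be exponentially worse than reorthogonalizing all or none. Let $\kappa_*$ be the least condition number at which (1.1) can reject a column in exact arithmetic.

1. For every $\kappa>\kappa_*$ there are matrices with condition number at most $\kappa$ and $O(\log(1/\delta))$ columns on which the loss exceeds a constant independent of the precision. Switching the test off makes the factorization accurate. Below $\kappa_*$ the modified process is stable, and so is the classical process if $\kappa_*\le1+\sqrt2$ (Theorem 4.1).
2. For $\theta=\sqrt2$, the parameter $\omega$ can be lowered to the order $(n/\log n)^{1/2}$, and no further, if the first order error is to remain polynomial in $n$. The lower bound needs only matrices of condition number at most $7$ (Theorem 4.2).
3. Reorthogonalizing every second column is exponentially unstable for every $\kappa>1$. For $\kappa$ near one we find the worst growth rate over all selections, to within an absolute factor (Theorem 4.3).

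The lower bounds concern the rounding errors which the arithmetic actually commits. One tie, rounded to even, starts an unstable recurrence, and all later errors in that recurrence are small relative to its solution. The instability comes from an ill-conditioned principal submatrix of a well-conditioned triangular matrix. To reach the critical condition number we exploit the logarithmic growth of triangular truncation [10], whose effect on Cholesky factors was studied in [4].

Section 2 describes the process and the mechanism, and Section 3 constructs the matrices. The error analysis occupies Section 4. Section 5 treats one explicit matrix in double precision.

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}$ for the ratio of the extreme singular values. The *loss* of a run is $\|Q^TQ-I\|$, where $Q$ consists of the columns it delivers. Appending columns cannot decrease the loss.

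**2. The Gram-Schmidt Process, With Selective Reorthogonalization.** Let $Q$ hold the columns computed so far. A *classical pass* on $v$ forms
$$s=Q^Tv,\qquad v'=v-Qs.$$
A *modified pass* takes the columns of $Q$ in order, forms $s_i=q_i^Tv$, and overwrites $v$ by $v-q_is_i$; the result is $v'$. The *selective process* applies passes of one kind to each column of $A\in\mathbf R^{m\times n}$ until (1.1) holds, and then appends $v'/\|v'\|$ to $Q$. Here $\omega\ge0$ and $\theta>1$. The restart of [3] is never reached in our examples. Unless a distinction is made, every statement below covers both kinds of pass.

The arithmetic is binary, with $t$ digits, unbounded exponents, and rounding to nearest with ties to even. We put $\delta=2^{-t}$. Sums may be taken in any order, and inner products may be accumulated in double length. A length is computed as the square root of an inner product.

In exact arithmetic $\|v\|^2=\|s\|^2+\|v'\|^2$, so (1.1) says that $\|s\|/\|v'\|<\tau$, where $\tau>0$ is defined by
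$$(1+\tau^2)^{1/2}+\omega\tau=\theta.\tag{2.1}$$
We set
$$\kappa_*\equiv\tau+(1+\tau^2)^{1/2},\qquad\text{so that}\quad \sinh(\log\kappa_*)=\tau .$$
For $(\omega,\theta)=(0,\sqrt2)$ we have $\tau=1$ and $\kappa_*=1+\sqrt2$. Note that a stricter test has a smaller $\kappa_*$.

Wielandt's inequality [9, §7.4] states that if $\operatorname{cond}(X)\le\kappa$, then the images under $X$ of two orthogonal vectors meet at an angle whose cosine is at most $(\kappa^2-1)/(\kappa^2+1)$ in modulus. Let $X$ be upper triangular, and let $r$ be the part of its $j$th column above the diagonal. The orthogonal vectors $e_j$ and $X^{-1}r$ then give
$$\|r\|\le|x_{jj}|\sinh(\log\kappa).\tag{2.2}$$
The same bound holds for the off-diagonal part of the $j$th row. In particular, no column is rejected in exact arithmetic when $\operatorname{cond}(A)<\kappa_*$.

The following heuristic is made rigorous in Section 4. Suppose the columns after the first two are orthogonal to the leading vector $q_0$. Put $x_j=q_0^Tq_j$, and let $x_1$ be a rounding error. If $R=(r_{ij})$ is the triangular factor, then approximately
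$$r_{jj}x_j=-\sum_{i<j}r_{ij}x_i\quad\text{after one pass},\qquad x_j=0\quad\text{after two}.$$
With one pass throughout, $x_1$ is propagated by $R^{-1}$. If only the columns in a set $J$ receive one pass, it is propagated by the inverse of the principal submatrix $R_{JJ}$, which may be exponentially larger. Thus a second pass can remove an error which would have cancelled others later on.

**3. The Matrices.**

*Bordering.* Let $R\in\mathbf R^{N\times N}$ be an upper triangular floating point matrix. Write $\rho_j>0$ for its $j$th diagonal element and $r_j$ for the part of column $j$ above it. Let $\beta\le\rho_1/4$ be a power of two, and put
$$A(R,\beta)\equiv\begin{pmatrix}h&we_1^T\\0&R\end{pmatrix},\qquad h=\tfrac12(1,1,1,1)^T,\qquad w=\beta(1,1,1,1+2\delta)^T .$$
This matrix has $m=N+4$ rows and $n=N+1$ columns $a_0,\dots,a_N$. Let $U=(u_0,\dots,u_N)=\operatorname{diag}(h,I)$. Apart from one entry of size $2\beta\delta$,
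$$A(R,\beta)=U\begin{pmatrix}1&0\\0&R\end{pmatrix}\begin{pmatrix}1&2\beta e_1^T\\0&I\end{pmatrix}.\tag{3.1}$$
If some $\rho_j=1$, the right side has condition number at most $e^{2\beta}\operatorname{cond}(R)$.

The process computes $q_0=u_0$ exactly. Since $2+2\delta$, $3+2\delta$ and $4+2\delta$ round to $2$, $3$ and $4$, the computed value of $h^Tw$ is $2\beta$ in every order of summation. One pass on $a_1$ therefore leaves $(0,0,0,2\beta\delta)^T$ in the top four rows. After normalization,
$$0.99\,\beta\delta/\rho_1\le x_1\equiv q_0^Tq_1\le\delta.\tag{3.2}$$

*Toeplitz Matrices.* Let $F(z)=\sum F_kz^k$ be analytic in the closed unit disk, with real $2\times2$ coefficients and $F_0$ upper triangular. Let $T_N(F)$ be the leading $N\times N$ section of the block upper triangular matrix with $(i,j)$ block $F_{j-i}$. Then
$$\|T_N(F)\|\le\max_{|z|=1}\|F(z)\|,$$
and $T_N(F)^{-1}=T_N(F^{-1})$ if $F$ is invertible throughout the disk. The odd rows and columns form the Toeplitz matrix of the $(1,1)$ element $f$ of $F$. We want $F$ well conditioned and $f$ to have a zero inside the disk.

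*Rotation Through a Complex Angle.* Let $0<\alpha\le1/9$, $0<\nu\le1$ and $\ell\ge0$. Put
$$\Lambda=e^{\pi/(2\alpha)},\qquad\chi_1=1-\nu,\qquad\chi_2=1-\frac{\nu}{2\Lambda},\qquad\psi(z)=\alpha\log\frac{1-\chi_1z}{1-\chi_2z},$$
$$F(z)=\begin{pmatrix}1&\tanh\ell\\0&\operatorname{sech}\ell\end{pmatrix}\begin{pmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{pmatrix}.\tag{3.3}$$
The argument of the logarithm maps the closed unit disk one-to-one onto the disk with diameter $[(1+\chi_1)/(1+\chi_2),\,2\Lambda]$. Hence
$$|\operatorname{Im}\psi|<\alpha\pi/2,\qquad-\alpha\log2<\operatorname{Re}\psi\le\pi/2+\alpha\log2 .$$
The first factor in (3.3) has singular values $(1\pm\tanh\ell)^{1/2}$. The second is normal, with eigenvalues $e^{\pm i\psi}$. Thus
$$\operatorname{cond}T_N(F)\le e^{\ell+\alpha\pi}.\tag{3.4}$$

The function $f=\cos\psi-\tanh\ell\,\sin\psi$ is a constant multiple of $\sin(\psi_*-\psi)$, where $\cot\psi_*=\tanh\ell$ and $\pi/4<\psi_*\le\pi/2$. By the bounds on $\operatorname{Re}\psi$, it vanishes only where $\psi=\psi_*$. On $[0,1]$ the function $\psi$ increases from zero, and it equals $\pi/2$ when $1/z=1+\nu/(2\Lambda-2)$. Consequently
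$$f(z)=(1-\lambda z)p(z),\qquad\lambda\ge1+\frac\nu{2\Lambda},\tag{3.5}$$
with $p$ analytic and free of zeros in the closed disk.

The $k$th Taylor coefficient of $\psi$ is $\alpha(\chi_2^k-\chi_1^k)/k$, which lies between $0$ and $\alpha\min\{\nu,1/k\}$. The mean of $|\psi|^2$ on the unit circle is therefore at most $2\alpha^2\nu$. Also $\|F-F_0\|\le\sqrt2\,e^{\alpha\pi/2}|\psi|$. Parseval's identity now shows that the columns of $T_N(F)$ satisfy
$$\frac{\|r_j\|}{\rho_j}\le2\alpha e^{\alpha\pi/2}\nu^{1/2}\le\frac{\nu^{1/2}}2\quad(j\text{ odd}),\qquad\frac{\|r_j\|}{\rho_j}\ge\sinh\ell\quad(j\text{ even}).\tag{3.6}$$
Since $\sum\|F_k\|<\infty$, the numbers $\|r_j\|_1$ are bounded, and rounding the entries changes $T_N(F)$ by $O(\delta)$ in norm. Both bounds are uniform in $N$.

**4. Error Analysis of the Selective Process.** Throughout, $m\ge5$ and $\mu\equiv5m^2\delta\le10^{-6}$. A computed length $\hat\rho$ has relative error at most $\mu$. The normalized vector $q$ satisfies $|\,\|q\|^2-1|\le\mu$, and $\hat\rho q$ agrees with the unnormalized vector to within a relative error $\delta$ in each component. We write $\hat R$ for the computed triangular factor, with the coefficients of successive passes added exactly.

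LEMMA 4.1 (ON ONE PASS). *Let $Q$ consist of fewer than $m$ computed columns, with $Q^TQ=I+E$ and $\|E\|\le1/100$. Let $L=0$ for a classical pass, and let $L$ be the strictly lower triangle of $E$ for a modified pass. Then $\|(I+L)^{-1}\|\le1/(1-\|E\|)$, $\|s\|\le1.02\|v\|$, $\|v'\|\le1.01\|v\|$, and*
$$v'=v-Qs+g,\qquad(I+L)s=Q^Tv+e,\qquad\|g\|,\|e\|\le\mu\|v\|,\tag{4.1}$$
$$\|Q^Tv'+(E-L)s\|\le3\mu\|v\|,\tag{4.2}$$
$$\big|\,\|v\|^2-\|s\|^2-\|v'\|^2\big|\le\|E\|\,\|s\|^2+5\mu\|v\|^2.\tag{4.3}$$

*Proof.* The symmetric part of $L$ has norm at most $\|E\|$, which gives the first bound. A computed sum of at most $m$ products errs by at most $\gamma\equiv1.01m\delta$ times the sum of their moduli [7, §3.1]. Hence $v'$, and each intermediate vector of a modified pass, is formed from $v$ and $s$ with error at most $\gamma W$, where $W=\|v\|+1.01m^{1/2}\|s\|$. Each component of $e$ is then at most $2.1\gamma W$ in modulus. Thus $\|e\|\le\mu(\|v\|+\|s\|)$, and solving for $s$ gives $\|s\|\le1.02\|v\|$. Now $W\le1.5m^{1/2}\|v\|$, and (4.1) follows. The remaining bounds come from
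$$Q^Tv'=-(E-L)s-e+Q^Tg,$$
$$\|v-Qs\|^2=\|v\|^2-\|s\|^2+s^T(E-L-L^T)s+2s^Te .\qquad\square$$

LEMMA 4.2 (ON BORDERED MATRICES). *Let $A=A(R,\beta)$, $K=\operatorname{cond}(R)$ and $b_j=\max\{1,\|r_j\|_1/\rho_j\}$. Assume that*
$$10^3Km^{1/2}\mu\le\epsilon\le10^{-3},\qquad\epsilon b_j^2\le1/10\quad\text{for all }j.$$
*Let $j\ge2$. Suppose that $a_0$ and $a_1$ received one pass, that $a_2,\dots,a_{j-1}$ received one or two each, and that $(q_0,\dots,q_{j-1})$ has loss at most $\epsilon$. Put $x_i=q_0^Tq_i$ and $x=(x_1,\dots,x_{j-1})^T$. Then the following hold.*

1. *The results $(s,v')$ and $(s',v'')$ of a first and a second pass on $a_j$ have lengths $\|s\|,\|v'\|,\|s'\|,\|v''\|$ within $4\epsilon b_j\rho_j$ of $\|r_j\|,\rho_j,0,\rho_j$, respectively.*
2. *If $a_j$ receives one pass, then $|x_j+x^Tr_j/\rho_j|\le4\epsilon b_j\|x\|$.*
3. *If $a_j$ receives two passes, then $|x_j|\le4\epsilon b_j\|x\|$.*

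*Moreover, if $K^4\delta\le1/10$ and every $\rho_i^2$ is a floating point number, then the classical process with one pass per column has loss at most $3\beta\delta\|R^{-1}\|$.*

*Proof.* Let $Y=(y_1,\dots,y_{j-1})$ be the top four rows of $(q_1,\dots,q_{j-1})$, let $Z$ be the next $j-1$ rows, and put $\Pi=I-hh^T$. A pass on $a_i$ does not alter the entry $\rho_i$ or the zeros below it. So $Z$ is upper triangular with positive diagonal, and the later rows vanish.

*Step 1. The top rows.* For $i\ge2$ the top of $a_i$ is zero, and the first pass gives $s_0=0$ exactly. A second pass computes $s_0'$ from the top of $v'$ alone. Let $Y_{i-1}=(y_1,\dots,y_{i-1})$, and omit component zero of $s$ and $s'$ in products with it. Then
$$\hat\rho_iy_i=\begin{cases}-Y_{i-1}s+g_i&\text{after one pass},\\-\Pi Y_{i-1}s-Y_{i-1}s'+g_i&\text{after two},\end{cases}\qquad\|g_i\|\le\mu\|Y_{i-1}\|\,\|a_i\|.\tag{4.4}$$
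Indeed, since $\|Y_{i-1}\|_F\le2\|Y_{i-1}\|$, the errors in the top of $v'$, in $s_0'$, in the top of $v''$, and in the division are at most $2.1\gamma$, $1.1\gamma$, $4.2\gamma$ and $2.1\delta$ times $\|Y_{i-1}\|\|a_i\|$.

Restrict $R$ and $\hat R$ to the indices $1,\dots,j-1$. By (4.1), $Z\hat R$ differs from this section of $R$ by at most $3m^{1/2}\mu\|R\|$. Hence $\|\hat R^{-1}\|\le1.01\|R^{-1}\|$, the norms of $R$ and $R^{-1}$ being those of the full matrices. By (4.4),
$$\|\Pi Y\hat R-\hat\rho_1\Pi y_1e_1^T\|\le m^{1/2}\mu\|Y\|\,\|R\|.$$
Since $\|\Pi y_1\|=\sqrt3\,x_1$, we obtain $\|\Pi Y\|\le2Kx_1+0.002\epsilon\|Y\|$. Together with $\|Y\|\le\|x\|+\|\Pi Y\|$, $\|Y\|\le1.001$ and (3.2), this gives
$$\|Y\|\le4K\|x\|,\qquad\|\Pi Y\|\le0.003\epsilon.\tag{4.5}$$

*Step 2. The computed columns.* Let $Q=(q_0,\dots,q_{j-1})$ and $C=(u_0,\dots,u_{j-1})^TQ$. The matrix $C$ is upper triangular with positive diagonal. By (4.5), $C^TC=I+E'$ with $\|E'\|\le1.001\epsilon$ and $|e'_{ii}|\le0.001\epsilon$. The part $c_i$ of column $i$ above the diagonal therefore satisfies
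$$\|c_i\|\le\|E'\|(1-\|E'\|)^{-1/2}\le1.002\epsilon,$$
and $|c_{ii}-1|\le\|c_i\|^2+|e'_{ii}|\le0.003\epsilon$. Using (4.5) again, we find $\|q_i-u_i\|\le1.01\epsilon$ for $i<j$.

*Step 3. The new column.* Put $\sigma=\epsilon b_j\rho_j$, and let $r$ be $r_j$ preceded by a zero. Then $\mu\|a_j\|\le0.001\sigma$, and Step 2 gives
$$a_j=\rho_ju_j+Qr+d,\qquad\|d\|\le1.01\sigma,\qquad Q^Tu_j=0 .$$
By (4.1),
$$(I+L)(s-r)=(E-L)r+Q^Td+e .$$
The columns of $E-L$ have length at most $\epsilon$, so $\|(E-L)r\|\le\sigma$. From this and (4.1) we get in turn
$$\|s-r\|\le2.1\sigma,\quad\|v'-\rho_ju_j\|\le3.2\sigma,\quad\|s'\|\le3.3\sigma,\quad\|v''-\rho_ju_j\|\le6.6\sigma .$$
The second and fourth of these vectors are orthogonal to $u_j$, and $\sigma\le\rho_j/100$. This proves assertion 1. It also shows that $\hat\rho_j\ge(1-\mu)\rho_j$. Since $\epsilon b_j^2\le1/10$, we have $|\hat\rho_j/\rho_j-1|\le\epsilon$ after one pass.

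Now multiply (4.4) by $h^T$. We see that $\hat\rho_jx_j$ equals $-x^Ts$ after one pass and $-x^Ts'$ after two, with an error which by (4.5) is at most $0.003\sigma\|x\|$. Assertions 2 and 3 follow.

*Step 4. One classical pass per column.* Suppose inductively that $Z=I$ and that $\hat R$ is a section of $R$. By (4.4),
$$\|Y\|\le2\beta\delta\|R^{-1}\|+Km^{1/2}\mu\|Y\|,$$
so $\|Y\|\le2.01\beta\delta\|R^{-1}\|\le K\delta$. The next pass computes $s=r$ exactly, and it leaves exactly $\rho_je_j$ below the top four rows. The top has squared length at most $(1.1K^2\delta\rho_j)^2<\delta\rho_j^2/4$, so the computed length is $\rho_j$. The same is true for $j=1$, and the induction is complete. The loss is at most $\|Y\|+\|Y\|^2$. $\square$

LEMMA 4.3 (ON GROWTH). *Let $f(z)=\sum f_iz^i=f_0(1-\lambda z)p(z)$, where $f_0\neq0$ and $p$ is analytic with $1/H\le|p|\le H'$ in the closed unit disk. Put $X_k=\|(x_1,\dots,x_{2k+1})\|$, and suppose that for $1\le k\le k_0$*
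$$|x_{2k}|\le\epsilon_1X_{k-1},\qquad\Big|\sum_{i=0}^kf_ix_{2(k-i)+1}\Big|\le\epsilon_2|f_0|X_{k-1}.$$
*If $M>0$ and $\lambda'>1$ satisfy*
$$(1-\lambda'^{-2}-\epsilon_1^2)M^2\ge H^2,\qquad\lambda-\epsilon_2M\ge\lambda',$$
*then $X_k\ge\lambda'^k|x_1|/H'$ for $k\le k_0$.*

*Proof.* Let $\zeta_k$ be the coefficient of $z^k$ in $p(z)\sum x_{2i+1}z^i$. Then $\zeta_0=x_1$, $|\zeta_k|\le H'X_k$, and $|\zeta_k-\lambda\zeta_{k-1}|\le\epsilon_2X_{k-1}$. We show by induction that $X_k\le M|\zeta_k|$. This holds for $k=0$ because $M\ge H\ge1$. If it holds below $k$, then $|\zeta_i|\ge\lambda'|\zeta_{i-1}|$ for $i\le k$. Bounding the odd and even terms separately gives
$$X_k^2\le(H^2+\epsilon_1^2M^2)\sum_{i\le k}\zeta_i^2\le\frac{H^2+\epsilon_1^2M^2}{1-\lambda'^{-2}}\,\zeta_k^2\le M^2\zeta_k^2 .$$
Hence $|\zeta_k|\ge\lambda'^k|x_1|$ for all $k\le k_0$. $\square$

We turn to upper bounds, and number the columns from $1$ to $n$. Let those in $J$ receive one pass and the others two. For an upper triangular $R$ with positive diagonal, let $B(R)$ have $j$th column $Re_j/r_{jj}$ if $j\in J$, and $e_j$ otherwise. For $0<\eta\le1$ put $D=\operatorname{diag}(\eta^i)$ and $X_\eta=D^{-1}XD$.

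In the classical case the next proof isolates a diagonal error, whose special role was observed in [12], and controls it through a matrix of squared entries. Hadamard products were used earlier in the analysis of the classical process by Yamamoto [13].

LEMMA 4.4 (ON A PRESCRIBED SELECTION). *Let $1\le\kappa<\kappa'$ and $M\ge1$. Suppose that, for every such $R$ of order at most $n$ with $\operatorname{cond}(R)\le\kappa'$, the matrix $V=B(R)_\eta^{-1}$ has $\|V\|\le M$. In the classical case suppose also that $\sum_{k>i}v_{ik}^2\le1-1/M$ for every $i$. Then there are $c,C>0$, depending only on $\kappa,\kappa',M$, with the following property. If $\operatorname{cond}(A)\le\kappa$ and $m^5\eta^{-4n}\delta\le c$, then $\operatorname{cond}(\hat R)\le\kappa'$ and the loss is at most $Cm^3\eta^{-2n}\delta$.*

*Proof.* Measure lengths so that $\|A\|=1$, and put $\epsilon=C_0n\mu\eta^{-2n}$. The constants implied below do not depend on $C_0$. Once $C_0$ is chosen, we take $c$ so small that, in particular, $n\epsilon^2\le\mu$.

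Suppose that the first $j-1$ columns have loss at most $\epsilon$, so that $\|E-L\|\le\|E\|_F\le\mu^{1/2}$ for them. Let subscripts denote leading sections. By (4.1), $Q_{j-1}\hat R_{j-1}=A_{j-1}+O(n^{1/2}\mu)$, and so $\|\hat R_{j-1}^{-1}\|=O(1)$. The vector to be normalized next is thus within $O(n^{1/2}\mu)$ of $a_j$ minus a combination of earlier columns of $A$. Hence $\hat\rho_j\ge1/(2\kappa)$. By (4.2) the loss of $Q_j$ is $O(\mu^{1/2})$, and $Q_j\hat R_j=A_j+O(n^{1/2}\mu)$ gives $\operatorname{cond}(\hat R_j)\le\kappa'$.

Now let $E$ and $L$ refer to $Q_j$, and put $B=B(\hat R_j)$, so that $\|B\|\le1+\kappa'$. We claim that each column of the strictly upper triangle $G$ of $(E-L)B$ has length $O(\mu)$. For a column in $J$ this is (4.2). For any other column, (4.1) and (4.2) give $\|s'\|=O(\mu^{1/2})$, and the claim follows from (4.2) for the second pass. Thus $\|G\|_F=O(n^{1/2}\mu)$.

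In the modified case $(E-L)B=G+\operatorname{diag}E$ and $\|B^{-1}\|\le M\eta^{-n}$. Hence $\|E\|=O(n^{1/2}\mu\eta^{-n})$.

In the classical case $EB-G$ is lower triangular. The symmetric matrix $B^TEB$ therefore has the same strictly upper triangle as $B^TG$. It follows that
$$DED=V^T(\Delta+G')V,$$
with $\Delta$ diagonal and $\|G'\|_F=O(n^{1/2}\mu)$. The diagonal of this equation reads
$$\Delta_k+\sum_{i<k}v_{ik}^2\Delta_i=\eta^{2k}e_{kk}-(V^TG'V)_{kk}.$$
The moduli of the right sides sum to $O(n\mu)$. Hence
$$\sum|\Delta_k|\le(1-1/M)\sum|\Delta_k|+O(n\mu),$$
and so $\|E\|=O(n\mu\eta^{-2n})$. In either case a sufficiently large $C_0$ completes the induction. $\square$

*Applications.* Take $\eta=1$.

a. *Two passes for every column.* Here $V=I$, and we recover the known stability of full reorthogonalization.

b. *One pass for every column.* Here $V=\operatorname{diag}(R)R^{-1}$ and $\|V\|\le\kappa'$, which suffices for the modified process, as in [2]. By (2.2) for the rows of $R^{-1}$, the lemma applies to the classical process when $\kappa'<1+\sqrt2$.

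THEOREM 4.1. *Fix $\omega\ge0$, $\theta>1$ and $\kappa>1$. There are positive constants $c,C$, depending only on these numbers, for which the following hold.*

1. *Let $\kappa>\kappa_*$. For every sufficiently large $t$ there is a floating point matrix $A\in\mathbf R^{(n+3)\times n}$, with $n\le Ct$ and $\operatorname{cond}(A)\le\kappa$, on which the selective process has loss at least $c$. On the same matrix the loss is at most $Ct^3\delta$ if every column receives one pass, and also if every column receives two.*
2. *Let $\kappa<\kappa_*$, and in the classical case let $\kappa<1+\sqrt2$ as well. If $m^5\delta\le c$, then the selective process has loss at most $Cm^3\delta$ on every floating point matrix $A\in\mathbf R^{m\times n}$ $(m\ge n)$ with $\operatorname{cond}(A)\le\kappa$.*

*Proof.* For assertion 1 put $\varphi=\min\{1,\log(\kappa/\kappa_*)\}$. In (3.3) take
$$\alpha=\frac{\varphi}{3\pi},\qquad\nu=\min\{1,\tau^2\},\qquad\log\kappa_*<\ell<\log\kappa_*+\frac\varphi3,$$
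with $\operatorname{sech}\ell$ a dyadic rational. Let $\beta$ be the largest power of two not exceeding $\min\{\tau/4,\varphi/8\}$. Let $R$ be $T_N(F)$ with its entries rounded, and let $A=A(R,\beta)$. By (3.1) and (3.4), $\operatorname{cond}(A)\le\kappa$ for large $t$.

Let $\epsilon>0$ be small and independent of $N$ and $t$. Let $t$ be large, with $10^3\kappa m^{1/2}\mu\le\epsilon$, and suppose that the loss never exceeds $\epsilon$. The column $a_1$ is accepted at once, since $2\beta\le\tau/2$. By (3.6), the ratios $\|r_j\|/\rho_j$ are at most $\tau/2$ for odd $j$ and at least $\sinh\ell>\tau$ for even $j$, up to $O(\delta)$. These margins are fixed and the $b_j$ are bounded. Induction with Lemma 4.2.1 therefore shows that every odd column receives one pass and every even column $j\ge2$ receives exactly two.

Lemma 4.2.3 gives $|x_{2k}|=O(\epsilon)X_{k-1}$. The terms of $x^Tr_{2k+1}$ with even index thus contribute $O(\epsilon)X_{k-1}$, and so does the rounding of the entries of $R$. By Lemma 4.2.2 and (3.5), the hypotheses of Lemma 4.3 hold with $\epsilon_1,\epsilon_2=O(\epsilon)$. Take $\lambda'=1+\nu/(4\Lambda)$, then $M$ large, and then $\epsilon$ small. The $x_j$ are entries of one row of $Q^TQ-I$, so we have proved that
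$$\text{loss}\ \ge\ \min\Big\{\epsilon,\ \frac{0.99\,\beta\delta}{H'}\Big(1+\frac\nu{4\Lambda}\Big)^{\lfloor n/2\rfloor-1}\Big\},\qquad H'=\max_{|z|=1}|p|.\tag{4.6}$$
The minimum equals $\epsilon$ for a suitable $n=O(t)$. The bounds for the nonselective processes follow from the last assertion of Lemma 4.2 and from Applications a and b.

For assertion 2 choose $\kappa'>\kappa$ satisfying the same strict inequalities as $\kappa$, and consider the run with one pass per column. By Application b its loss is $O(m^3\delta)$, and $\operatorname{cond}(\hat R)\le\kappa'$. By (2.2) each of its passes has
$$\|s\|/\hat\rho\le\sinh(\log\kappa')<\tau .$$
By (4.3) each of them satisfies (1.1) if $c$ is small. This run is therefore the selective one. $\square$

We next let $\omega$ depend on the size of the problem. Fix $\theta=\sqrt2$. Consider the supremum of the loss of the selective process over floating point matrices $A\in\mathbf R^{(n+3)\times n}$ with $\operatorname{cond}(A)\le7$. Let $\Gamma_n(\omega)$ be the upper limit, as $t\to\infty$, of this supremum divided by $\delta$.

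THEOREM 4.2. *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $\omega\ge0$,*
$$\frac c{(1+\omega)^3}\exp\frac{cn}{(1+\omega)^2}\ \le\ \Gamma_n(\omega)\ \le\ Cn^{5/2}\exp\frac{Cn}{(1+\omega)^2}.$$
*The upper bound needs no restriction on the condition number. Consequently $\Gamma_n(\omega_n)$ is bounded by a polynomial in $n$ if and only if $(1+\omega_n)(n/\log n)^{-1/2}$ is bounded away from zero.*

*Proof.* By (2.1), $\tau\le1$ and $\tau(1+\omega)$ lies between two positive absolute constants. Apply (4.6) with $\kappa=7$. Then $\varphi=1$, the constant $\Lambda$ is absolute, $\nu=\tau^2$ and $\beta\ge\tau/16$. Also $H'\le\max|f|/(\lambda-1)=O(\tau^{-2})$. Letting $t\to\infty$ gives the lower bound.

For the upper bound fix $n$ and $\omega$, let $t$ be large, and suppose that $\|E\|\le1/100$. By (4.3), an accepted pass with $\xi=\|s\|/\|v'\|$ satisfies
$$(1+0.99\xi^2)^{1/2}+\omega\xi\le\theta+O(\mu).$$
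Hence $\xi\le2\tau$, and also $\|v\|\le2\|v'\|$. By (4.2), $\|Q^Tq\|\le3\tau\|E\|_F+O(\mu)$. Appending $q$ thus raises $\|E\|_F^2$ to at most $(1+36\tau^2)\|E\|_F^2+O(\mu^2)$. By induction,
$$\|E\|_F=O(n^{1/2}\mu\,e^{18n\tau^2}),$$
which is below $1/100$ for large $t$.

The upper bound proves the "if" part of the last assertion. Conversely, suppose that $n/((1+\omega_n)^2\log n)\to\infty$ along a subsequence. There $1+\omega_n\le n^{1/2}$ eventually, and the lower bound outgrows every power of $n$. $\square$

Finally we discard the test. Define $\Gamma_n^*(\kappa)$ in the same way as $\Gamma_n(\omega)$, but take the supremum over $\operatorname{cond}(A)\le\kappa$ and over all assignments of one or two passes to the columns.

THEOREM 4.3. *There are absolute constants $\kappa_0>1$ and $c,C>0$ such that, for $1<\kappa<\kappa_0$,*
$$c\,e^{-\pi^2/(2\log\kappa)}\le\liminf_{n\to\infty}\frac{\log\Gamma_n^*(\kappa)}n\le\limsup_{n\to\infty}\frac{\log\Gamma_n^*(\kappa)}n\le C\,e^{-\pi^2/(2\log\kappa)} .$$
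*The lower bound holds already when every second column is reorthogonalized.*

*Proof.* Take $\ell=0$, $\nu=1$ and $\alpha\pi+2\beta<\log\kappa$, and give two passes to $a_2,a_4,\dots$. The derivation of (4.6) applies, with no test to verify. The lower limit is therefore at least $\frac12\log(1+1/(4\Lambda))$. Letting $\alpha\pi$ tend to $\log\kappa$ proves the first inequality.

For the last inequality let $\kappa<\kappa'<\kappa_0$, and put
$$\varrho=\log\kappa',\qquad1-\eta=\exp\big(6\pi-\pi^2/(2\varrho)\big).$$
Take $\kappa_0$ so near one that $\eta\ge1/2$. We verify the hypotheses of Lemma 4.4.

Scale $R$ so that its singular values lie in $[e^{-\varrho/2},e^{\varrho/2}]$, and put $S=R^TR$. For $0\le\sigma\le1$ let $R(\sigma)$ be the Cholesky factor of $S^\sigma$. Then $R(0)=I$ and $R(1)=R$. The matrix $X=R'(\sigma)R(\sigma)^{-1}$ is upper triangular, and
$$X+X^T=P^T(\log S)P,\qquad P=S^{\sigma/2}R(\sigma)^{-1}.$$
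Since $P$ is orthogonal, $\|X+X^T\|\le\varrho$. With $\Omega_\phi=\operatorname{diag}(e^{ik\phi})$, comparison of entries gives
$$X_\eta=\frac1{2\pi}\int_{-\pi}^\pi\frac{1+\eta e^{i\phi}}{2(1-\eta e^{i\phi})}\,\Omega_\phi(X+X^T)\Omega_\phi^*\,d\phi .$$
Use $|1-\eta e^{i\phi}|\ge\max\{1-\eta,\,2\eta^{1/2}|\sin(\phi/2)|\}$, and split the integral at $|\phi|=1-\eta$. This gives
$$\|X_\eta\|\le\frac\varrho\pi\Big(1+\eta^{-1/2}\log\frac4{1-\eta}\Big)\le\varrho\Big(\frac1\pi\log\frac1{1-\eta}+2\Big)=\frac\pi2-4\varrho .$$

For a real unit vector $u$, the direction of $R(\sigma)_\eta u$ turns with speed at most $\|X_\eta\|$. The angle between $u$ and $R_\eta u$ is thus at most $\pi/2-4\varrho$. For any upper triangular $T$, the matrix $T_\eta$ is a Poisson average of the matrices $\Omega_\phi T\Omega_\phi^*$. Hence $\|R_\eta\|$ and $\|R_\eta^{-1}\|$ are at most $e^{\varrho/2}$, and
$$u^TR_\eta u\ge e^{-\varrho/2}\sin4\varrho .$$
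This inequality passes to principal submatrices. So $W=((R_\eta)_{JJ})^{-1}$ has norm at most $e^{\varrho/2}/\sin4\varrho$. Listing the indices in $J$ first, we have
$$V=\begin{pmatrix}\operatorname{diag}(R)_{JJ}\,W&0\\-(R_\eta)_{J^cJ}\,W&I\end{pmatrix},\qquad\|V\|\le M\equiv1+\frac{\sqrt2\,e^\varrho}{\sin4\varrho}.$$

By (2.2) the rows of $B_\eta-I$ have length at most $e^\varrho\sinh\varrho$. Those of $V-I=-(B_\eta-I)V$ therefore have length at most $Me^\varrho\sinh\varrho$. This tends to $\sqrt2/4$ as $\varrho\to0$, so its square is at most $1/4\le1-1/M$ if $\kappa_0$ is near one. Lemma 4.4 now bounds the upper limit by $2\log(1/\eta)\le4(1-\eta)$. Let $\kappa'$ tend to $\kappa$. $\square$

**5. An Example in Double Precision.** The constants produced by (3.3) are very unfavorable, since that family is designed to approach $\kappa_*$. With a somewhat larger condition number, a few hundred columns suffice. Let
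$$F(z)=\begin{pmatrix}4-3z-2z^2&3+2z\\-z&1\end{pmatrix},\qquad R=T_{599}(F)=\begin{pmatrix}4&3&-3&2&-2&0&\cdots\\&1&-1&0&0&0&\cdots\\&&4&3&-3&2&\cdots\\&&&1&-1&0&\cdots\\&&&&&\ddots&\end{pmatrix}.$$

THEOREM 5.1. *Let $t=53$, as in IEEE double precision with underflow ignored, and let $A=A(R,1/32)\in\mathbf R^{603\times600}$. Then $\operatorname{cond}(A)<16$. The classical process without reorthogonalization has loss less than $2^{-53}$ on $A$. The selective process with $\omega=0$ and $1.39\le\theta\le3$, classical or modified, has loss greater than $10^{-3}$.*

The range of $\theta$ includes $1/0.717$, $\sqrt2$ and $2$.

*Proof.* We have $\det F=4$ and $\|F(e^{i\phi})\|_F^2=44-16\cos2\phi\le60$. Hence $\|R\|\le\sqrt{60}$, $\|R^{-1}\|\le\sqrt{60}/4$ and $K\le15$. Since $15e^{1/16}<15.97$, (3.1) gives $\operatorname{cond}(A)<16$.

Here $\mu<2.1\cdot10^{-10}$, while $b_j\le3/2$ for odd $j$ and $b_j\le5$ for even $j$. Lemma 4.2 thus applies with $\epsilon=10^{-3}$. Its last assertion bounds the loss without reorthogonalization by $0.19\delta$.

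Suppose that the selective process has loss at most $10^{-3}$. The column $a_1$ is accepted at once. For the later columns we use Lemma 4.2.1. An odd column has $\|v\|\le\sqrt{30}<5.48$ and $\|v'\|\ge3.976$, so its first pass is accepted. An even column has $\|v\|\ge\sqrt{10}>3.16$, and both $\|v'\|$ and $\|v''\|$ lie in $[0.98,1.02]$. It therefore receives exactly two passes. With $x_{-1}=0$, assertions 2 and 3 of the lemma give
$$|x_{2k}|\le0.02X_{k-1},\qquad\Big|x_{2k+1}-\tfrac34x_{2k-1}-\tfrac12x_{2k-3}\Big|\le0.0111X_{k-1}.$$

Now $f(z)=4(1-\lambda z)(1+(\lambda-\frac34)z)$, where $\lambda=(3+\sqrt{41})/8=1.1753\ldots$. Lemma 4.3 applies with
$$H=1.75,\qquad H'=1.43,\qquad M=3.8,\qquad\lambda'=1.13 .$$
By (3.2), the loss is at least
$$X_{299}\ge0.99\cdot2^{-60}\cdot1.13^{299}/1.43>4\cdot10^{-3},$$
a contradiction. $\square$

Theorem 4.1 leaves open the case $\kappa=\kappa_*$. For the classical process with $\tau>1$, it places the critical condition number only between $1+\sqrt2$ and $\kappa_*$.

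---

1. N. N. ABDELMALEK, "Round off error analysis for Gram-Schmidt method and solution of linear least squares problems," *BIT*, v. 11, 1971, pp. 345–367.

2. Å. BJÖRCK, "Solving linear least squares problems by Gram-Schmidt orthogonalization," *BIT*, v. 7, 1967, pp. 1–21.

3. J. W. DANIEL, W. B. GRAGG, L. KAUFMAN & G. W. STEWART, "Reorthogonalization and stable algorithms for updating the Gram-Schmidt QR factorization," *Math. Comp.*, v. 30, 1976, pp. 772–795.

4. A. EDELMAN & W. F. MASCARENHAS, "On Parlett's matrix norm inequality for the Cholesky decomposition," *Numer. Linear Algebra Appl.*, v. 2, 1995, pp. 243–250.

5. L. GIRAUD & J. LANGOU, "A robust criterion for the modified Gram-Schmidt algorithm with selective reorthogonalization," *SIAM J. Sci. Comput.*, v. 25, 2003, pp. 417–441.

6. L. GIRAUD, J. LANGOU, M. ROZLOŽNÍK & J. VAN DEN ESHOF, "Rounding error analysis of the classical Gram-Schmidt orthogonalization process," *Numer. Math.*, v. 101, 2005, pp. 87–100.

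7. N. J. HIGHAM, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

8. W. HOFFMANN, "Iterative algorithms for Gram-Schmidt orthogonalization," *Computing*, v. 41, 1989.

9. R. A. HORN & C. R. JOHNSON, *Matrix Analysis*, Cambridge Univ. Press, Cambridge, 1985.

10. S. KWAPIEŃ & A. PEŁCZYŃSKI, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, v. 34, 1970, pp. 43–68.

11. R. B. LEHOUCQ, D. C. SORENSEN & C. YANG, *ARPACK Users' Guide*, SIAM, Philadelphia, 1998, and the accompanying software.

12. A. SMOKTUNOWICZ, J. L. BARLOW & J. LANGOU, "A note on the error analysis of classical Gram-Schmidt," *Numer. Math.*, v. 105, 2006, pp. 299–313.

13. Y. YAMAMOTO, "Stability analysis of the classical Gram-Schmidt method and the Hadamard product," *RIMS Kôkyûroku*, no. 1995. (Japanese)
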